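# Convergence rates for estimating the Lambda measure from SNP matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the non-parametric estimation of the measure Λ of a multiple-merger coalescent from $n$ independent polarized SNP matrices of $m$ individuals, in the infinite sites model with mutation rate 1. The consistency theorem of Miró Pina, Joly and Siri-Jégousse restricts the mass of Λ near 0 and leaves the error on the merger rates uncontrolled. We remove both limitations with a new estimator, which is consistent for every non-zero absolutely continuous Λ when $m\to\infty$ and $m=o(\log n)$. Suppose that the density of Λ is $s$-Hölder around a compact subinterval of $(0,1)$. Under the condition $\Lambda[0,x]\le Mx$, we prove that the minimax risk on this interval has order $\min(m,\sqrt{m\log n})^{-s}$ for $m\le n^c$, where $c>0$ is a small constant. Under the condition $\Lambda[0,x]\le Mx^{2-\alpha}$ with $1<\alpha\le2$, the same order holds for $m\le(c\log n)^{1/(\alpha-1)}$. For $1<\alpha<2$, a second estimator converges polynomially in $m$ throughout the range $m\le n^{1/7}$. This last rate is not claimed to be optimal.

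## 1 Introduction

When a few individuals can parent a sizeable fraction of a population, several ancestral lineages may merge at once. The Λ-coalescents [Pitman, 1999, Sagitov, 1999] model such genealogies through a finite measure Λ on $[0,1]$. Genealogies are seen only through the mutations that fall on them, and it is natural to ask how accurately these mutations determine Λ.

Much of the statistical literature concerns parametric families. Spence et al. [2016], for instance, show that the expected site frequency spectrum identifies Λ within the Beta and Dirac families. In the non-parametric setting, Koskela et al. [2018] prove posterior consistency for time series data. The closest work to the present one is Miró Pina et al. [2023], who use $n$ independent samples of size $m$ taken at a single time. They estimate the vector $r_m$ of merger rates through a linear system, and smooth it into an estimator of $\nu(dx)=x^{-2}\Lambda(dx)$. For an $a$-Hölder kernel supported in $[-\tau,\tau]$ and a window $h$, their Theorem 2.1 bounds the $L_1$ error on $[m^{-1}+\tau h,1]$ by

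$$\sup_x\omega_\nu(x,\tau h)+C\Lambda[0,1/m]+C\frac{\nu[1/m,1]}{h^{1+a}m^{a/2}}+\|\hat r_m-r_m\|_1, \tag{1}$$

where $\omega_\nu$ is the modulus of continuity.

This bound leaves three questions open. First, since $a\le1$, the third term can tend to 0 only if $\nu[1/m,1]=o(\sqrt m)$. This excludes the Beta$(2-\alpha,\alpha)$-coalescents with $\alpha\ge1/2$, including the Bolthausen–Sznitman coalescent. Second, the last term is not bounded, so (1) gives no rate in $n$. Third, there is no lower bound to compare with.

We address all three. Theorem 2.1 below bounds the expected error of a new estimator by a smoothness term and an explicit multiple of $n^{-1/2}$, whatever the behavior of Λ near 0. Theorem 2.2 shows that this estimator is minimax optimal over Hölder classes, for $m$ up to a small power of $n$ when $\Lambda[0,x]=O(x)$, and up to a power of $\log n$ for more singular measures. Theorem 2.3 gives polynomial rates when $\Lambda[0,x]=O(x^{2-\alpha})$ with $1<\alpha<2$.

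The order $\min(m,\sqrt{m\log n})^{-s}$ is known for binomial mixtures. See Vinayak et al. [2019] for the Wasserstein analogue and Lee and Kennedy [2026] for smooth densities. Our reconstruction step and lower bound adapt their polynomial methods. In those models the binomial counts are observed, whereas here the merger sizes are hidden. Our main new ingredient is a linear system for the rates which can be estimated from the data and is provably well conditioned. It combines the classical decomposition at the most recent event [Birkner and Blath, 2008, Miró Pina et al., 2023] with Chebyshev weights on Poisson counts, a device used by Wu and Yang [2019] for support size estimation.

### Summary of the method

1. In each matrix, count the sets of individuals that share a mutation, weighting each set according to the number of mutations inside it.
2. Repeat the count after duplicating a row, and after adding a private mutation.
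3. Average over the matrices and solve the resulting linear system for the rates (Proposition 2.1).
4. Convert the rates into Chebyshev moments of Λ, and sum a smoothly truncated series.

## 2 Results

The main notation is collected in Table 1. The letter $C$ denotes constants that may change from line to line, and $[k]=\{1,\dots,k\}$.

| Symbol | Meaning |
|---|---|
| $m$, $n$ | sample size, number of independent matrices |
| $r_{k,j}$ | total rate of $j$-mergers among $k$ blocks |
| $\Phi_k$, $\rho$ | merger rate of one given block among $k$, upper bound for $\Phi_m$ |
| $B_j^k$, $T_d$ | Bernstein and Chebyshev polynomials |
| $Y_A$, $Z_A$ | numbers of mutations carried by exactly $A$, and by a proper subset of $A$ |
| $b(A)$, $\ell(A)$ | length of the branch above $A$, total length below it |

Table 1: Notation.

### 2.1 Definition of the estimator

Let Λ be a finite non-zero measure on $[0,1]$, and write $B_j^k(x)=\binom kjx^j(1-x)^{k-j}$. When $k$ blocks are present, a uniformly chosen set of $j\ge 2$ of them merges at rate

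$$r_{k,j}=\frac{k(k-1)}{j(j-1)}\int B_{j-2}^{k-2}(x)\,\Lambda(dx). \tag{2}$$

Mutations fall on the branches at rate 1, each at a new site. The SNP matrix $S$ has one row per individual and one column per mutation, recording its set of carriers. Constant columns are discarded. We observe $n$ independent copies of $S$.

A given block among $k$ takes part in a merger at rate

$$\Phi_k=\frac1k\sum_{j}jr_{k,j}=\int\frac{1-(1-x)^{k-1}}{x}\,\Lambda(dx).$$

This sequence is non-decreasing and concave, with $\Phi_1=0$ and $\Phi_k\le(k-1)\Lambda[0,1]$.

The estimator has two parameters: a number $\rho\ge1$, meant to bound $\Phi_m$, and an integer $1\le D\le m/2$.

1. Compute the estimates $\hat r_{m,j}$ of Section 2.2, which depend on $\rho$.

2. For $0\le d<D$, write $T_d(1-2x)=\sum_{j=2}^m\beta_{d,j}B^{m-2}_{j-2}(x)$. By (2), the moment $c_d=\int T_d(1-2x)\Lambda(dx)$ equals $\sum_j\beta_{d,j}\frac{j(j-1)}{m(m-1)}r_{m,j}$. Define $\hat c_d$ by substituting $\hat r_{m,j}$ for $r_{m,j}$.

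3. Fix a smooth even function $\eta:\mathbb R\to[0,1]$, equal to 1 near 0 and vanishing outside $(-1,1)$. Set

$$\hat\nu(x)=\frac1{\pi x^2\sqrt{x(1-x)}}\sum_{|d|<D}\eta(d/D)\,\hat c_{|d|}\,T_{|d|}(1-2x),\qquad 0<x<1.$$

We measure regularity in two ways. If Λ has density $f(x)=x^2\nu(x)$, put $f^\circ(\varphi)=\frac12|\sin\varphi|\,f(\sin^2(\varphi/2))$ and

$$\omega_\Lambda(t)=\sup_{|u|\le t}\int_0^{2\pi}|f^\circ(\varphi+u)-f^\circ(\varphi)|\,d\varphi .$$

Since $f^\circ$ is periodic and integrable over a period, $\omega_\Lambda(t)\to0$ as $t\to0$.

For local results, fix $s,M>0$ and non-degenerate compact intervals $I,J\subset(0,1)$, with $I$ in the interior of $J$. For $1\le\alpha\le2$, let $\mathcal C_\alpha$ be the class of non-zero measures such that:

- $\Lambda[0,x]\le Mx^{2-\alpha}$ for all $x\in(0,1]$;
- on $J$, Λ has a density with $s$-Hölder norm at most $M$.

The norm is the sum of the suprema of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the $(s-\lceil s\rceil+1)$-Hölder seminorm of the last one. The classes increase with $\alpha$, and $\mathcal C_2$ allows arbitrary behavior outside $J$, including a Kingman component.

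**Theorem 2.1.** *There is a universal constant $C_0$ with the following property. Let $m\ge2$, $n\ge1$, $\rho\ge\max(1,\Phi_m)$ and $1\le D\le m/2$, and put*

$$\mathcal E=\frac{m^5}{\sqrt n}\exp\Big(C_0\rho+\frac{2D^2}m\Big).$$

*(i) If Λ is absolutely continuous, then, with $C$ depending only on $\eta$,*

$$\mathbb E\int_0^1x^2|\hat\nu(x)-\nu(x)|\,dx\le C\big(\omega_\Lambda(1/D)+\mathcal E\big).$$

*(ii) If $\Lambda\in\mathcal C_2$, then, with $C$ depending only on $\eta,s,M,I,J$,*

$$\mathbb E\sup_I|\hat\nu-\nu|\le C\big(D^{-s}+\mathcal E\big).$$

The proof is in Appendix A. Part (i) is an $L_1$ bound for the density of Λ on the whole interval. Compared with (1), the two middle terms are gone and the statistical error is explicit.

The following choice requires no knowledge of $s$, $M$ or Λ:

$$\rho=\max\Big(1,\frac{\log n}{8C_0}\Big),\qquad D=\max\Big(1,\Big\lfloor\min\Big(\frac m2,\frac{\sqrt{m\log n}}4\Big)\Big\rfloor\Big). \tag{3}$$

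It gives $\mathcal E\le Cm^5n^{-1/4}$. If $m\to\infty$ and $m=o(\log n)$, then $\Phi_m\le\rho$ eventually. The error in (i) therefore tends to 0 for every absolutely continuous Λ. Larger samples can be reduced to this case by discarding rows.

Define the minimax risk, with the infimum taken over all estimators, by

$$\mathcal R_\alpha(n,m)=\inf_{\check\nu}\sup_{\Lambda\in\mathcal C_\alpha}\mathbb E\sup_I|\check\nu-\nu|.$$

**Theorem 2.2.** *Let $1\le\alpha\le2$. There are constants $c,C>0$, depending only on $\alpha,s,M,I,J,\eta$, such that the following holds. Suppose that $m\ge2$ and*

$$m\le n^c\quad\text{if }\alpha=1,\qquad\qquad m\le(c\log n)^{1/(\alpha-1)}\quad\text{if }1<\alpha\le2.$$

*Then*

$$C^{-1}\min\big(m,\sqrt{m\log n}\big)^{-s}\le\mathcal R_\alpha(n,m)\le C\min\big(m,\sqrt{m\log n}\big)^{-s},$$

*and $\hat\nu$ with the parameters (3) attains the upper bound. The lower bound holds for all $2\le m\le n$, even for the $L_1(I)$ loss and even if the genealogies are observed.*

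The proof is in Appendix C. In the stated range, observing mutations instead of genealogies thus costs at most a constant factor.

### 2.2 Estimating the coalescent rates

For a non-empty $A\subsetneq[m]$, let $Y_A$ be the number of columns whose set of carriers is $A$. Put $Y_{[m]}=\infty$ and $Z_A=\sum_{\emptyset\ne B\subsetneq A}Y_B$.

Let $\theta=\lceil C_1\rho\rceil$, where the universal constant $C_1$ is fixed in Appendix B. Define the polynomial $p$ and the weights $g$ by

$$p(z)=\frac{1-T_\theta(1-2z)}{2\theta^2z},\qquad p\Big(\frac y{12\theta}\Big)^4=\sum_{q\ge0}g(q)\frac{y^q}{q!},\qquad g(\infty)=0.$$

Note that $g(0)=1$. Our statistic is the vector $F=(F_j)_{2\le j\le m}$ given by

$$F_j(S)=j\sum_{|A|=j}g(Z_A)\big(1-g(Y_A)\big).$$

Only the sets that carry a mutation, and $[m]$, contribute.

Let $S^{(i)}$ be the matrix obtained by overwriting the last $i-1$ rows of $S$ with copies of row 1 and discarding constant columns. Let $S^+$ be $S$ with an extra column carried by individual 1 alone. For $2\le i,j\le m$, put

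$$\Gamma_{j,i}=\mathbb E[F_j(S^{(i)})-F_j(S)],\qquad\gamma_j=m\,\mathbb E[F_j(S)-F_j(S^+)].$$

Let $\hat\Gamma$ and $\hat\gamma$ be the corresponding averages over the $n$ matrices, and write $\|z\|_*=\sum_{j=2}^mj|z_j|$. We define $\hat r_m$ as a minimizer of $\|\hat\Gamma z-\hat\gamma\|_1$ subject to $z\ge0$ and $\|z\|_*\le m\rho$. This is a linear program.

**Proposition 2.1.** *For every finite non-zero Λ and every $\rho\ge\max(1,\Phi_m)$, we have $\Gamma r_m=\gamma$, and $\|\Gamma z\|_1\ge\frac12\|z\|_*$ for all $z$. Moreover,*

$$\mathbb E\|\hat r_m-r_m\|_*\le e^{C_0\rho}\frac{m^4}{\sqrt n}.$$

The proof is in Appendix B. The weights $g$ imitate a mutation rate of order $\theta$, at a cost in variance that is exponential in $\theta$. When $\theta$ is a large multiple of $\Phi_m$, the matrix $\Gamma$ is diagonally dominant.

### 2.3 Large samples and singular measures

For $\alpha>1$, the factor $e^{C_0\rho}$ is too large when $m$ is a power of $n$. We then use a simpler estimator, which has a bias.

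Call $A$ *pure* if $Y_A\ge1$ and $Z_A=0$. Distinct pure sets are disjoint. Let $Q(j)$ be the expected number of pure sets of size $j$ in $S$. Let $u_k$ be the probability that individual 1 belongs to a pure set in the sample formed by the first $k$ rows. Denote the empirical versions by $\hat Q(j)$ and $\hat u_k$.

Let $K$ be a Lipschitz function supported in $[-1,1]$, with $\int K=1$ and $\int t^iK(t)dt=0$ for all integers $1\le i<s$. With $K_h=h^{-1}K(\cdot/h)$, set

$$\tilde r_j=\frac{j\hat Q(j)}{\max(\hat u_{m-j+1},1/m)},\qquad\tilde\nu(x)=\sum_{j=2}^mK_h(x-j/m)\,\tilde r_j.$$

The second formula is the kernel reconstruction of Miró Pina et al. [2023], applied to new estimates of the rates.

**Theorem 2.3.** *Let $1<\alpha<2$, $\beta=\min(1/2,(2-\alpha)^2)$ and $h=m^{-\beta/(s+3)}$. There are $C$ and $m_0$, depending only on $\alpha,s,M,I,J,K$, such that for $m_0\le m\le n^{1/7}$,*

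$$\sup_{\Lambda\in\mathcal C_\alpha}\mathbb E\sup_I|\tilde\nu-\nu|\le Cm^{-\beta s/(s+3)}.$$

The proof is in Appendix D.

## 3 An example

For $0<\alpha<2$, the Beta$(2-\alpha,\alpha)$ measure belongs to $\mathcal C_{\max(1,\alpha)}$ for every $s$, with a suitable $M$.

If $\alpha\le1$, Theorem 2.2 gives an error $O((m\log n)^{-s/2})$ for $\log n\le m\le n^c$. This includes the Bolthausen–Sznitman coalescent.

The simulations of Miró Pina et al. [2023] mainly use $\alpha=1.2$, for which the bound (1) diverges as $m\to\infty$. Here Theorem 2.2 applies for $m\le(c\log n)^5$, and Theorem 2.3 gives an error $O(m^{-s/(2s+6)})$ for $m\le n^{1/7}$.

## 4 Discussion

The mass of Λ near 0 is no obstacle to consistency. In Theorem 2.1 it enters the statistical error only through $\Phi_m$, the speed at which a lineage merges compared with the speed at which it mutates.

We have not determined the minimax order outside the ranges of Theorem 2.2. In particular, for $1<\alpha<2$ and $m$ a small power of $n$, our upper and lower bounds are different powers of $m$. The constants in Proposition 2.1 are large, and we make no claim about performance on small data sets. Finally, our estimators use the nesting of mutations and not only their frequencies, and they require independent matrices.

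## References

M. Birkner and J. Blath. Computing likelihoods for coalescents with multiple collisions in the infinitely many sites model. *J. Math. Biol.*, 57:435–465, 2008.

M. M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 31:325–343, 1981.

J. Koskela, P. A. Jenkins, and D. Spanò. Bayesian non-parametric inference for Λ-coalescents: posterior consistency and a parametric method. *Bernoulli*, 24:2122–2153, 2018.

J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

V. Miró Pina, É. Joly, and A. Siri-Jégousse. Estimating the Lambda measure in multiple-merger coalescents. *Theor. Pop. Biol.*, 154, 2023.

J. Pitman. Coalescents with multiple collisions. *Ann. Probab.*, 27:1870–1902, 1999.

S. Sagitov. The general coalescent with asynchronous mergers of ancestral lines. *J. Appl. Probab.*, 36:1116–1125, 1999.

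J. P. Spence, J. A. Kamm, and Y. S. Song. The site frequency spectrum for general coalescents. *Genetics*, 202:1549–1561, 2016.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883, 2019.

## Appendix A: Proof of Theorem 2.1

We first bound the coefficients $\beta_{d,j}$, by a variant of Lemma 4.4 of Vinayak et al. [2019].

**Lemma A.1.** *If $d<D\le m/2$, then $|\beta_{d,j}|\le De^{2D^2/m}$.*

*Proof.* Let $P_l$ be the Legendre polynomials on $[0,1]$, normalized so that $\sup|P_l|=1$ and $\int_0^1P_l^2=1/(2l+1)$. Theorem III.3 of Derriennic [1981] states that, for $l\le\mu$,

$$(\mu+1)\sum_{j=0}^\mu B_j^\mu(x)\int_0^1B_j^\mu P_l=\kappa_lP_l(x),\qquad\kappa_l=\prod_{i=1}^l\frac{\mu+1-i}{\mu+1+i}.$$

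Since $(\mu+1)\int_0^1B_j^\mu=1$, the Bernstein coefficients of $P_l$ are bounded by $\kappa_l^{-1}$. For $\mu=m-2$ and $l<D$,

$$\kappa_l^{-1}\le\prod_{i=1}^l(1+4i/m)\le e^{2D^2/m}.$$

Write $T_d(1-2x)=\sum_{l\le d}a_lP_l(x)$. Then $\sum a_l^2/(2l+1)\le1$, so $\sum|a_l|\le d+1\le D$ by Cauchy–Schwarz. □

*Proof of Theorem 2.1.* Substitute $x=\sin^2(\varphi/2)$. Then $T_d(1-2x)=\cos d\varphi$ and $dx=\sqrt{x(1-x)}\,d\varphi$ for $0<\varphi<\pi$. Put

$$U(\varphi)=\frac1\pi\sum_{|d|<D}\eta(d/D)c_{|d|}\cos d\varphi,$$

and define $\hat U$ in the same way from $\hat c_d$. Thus $\hat U(\varphi)=x^2\sqrt{x(1-x)}\,\hat\nu(x)$.

By Lemma A.1, $|\hat c_d-c_d|\le(D/m)e^{2D^2/m}\|\hat r_m-r_m\|_*$. Proposition 2.1 then gives $\mathbb E\|\hat U-U\|_\infty\le\mathcal E$.

It remains to bound the bias. Let $\Lambda^\circ$ be the sum of the images of Λ under the maps $x\mapsto\pm\varphi(x)+2\pi l$, $l\in\mathbb Z$. This measure is periodic, has Fourier coefficients $c_{|d|}/\pi$, and has density $f^\circ$ wherever Λ has density $f$.

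Let $\check\eta$ be the Schwartz function satisfying $\eta(u)=\int\check\eta(t)e^{iut}dt$. Its integral is 1 and its other moments vanish. Comparing Fourier coefficients shows that $U=\check\eta_D\star\Lambda^\circ$, where $\check\eta_D(t)=D\check\eta(Dt)$.

For (i), we have $\int_0^1x^2|\hat\nu-\nu|\,dx=\int_0^\pi|\hat U-f^\circ|\,d\varphi$, and

$$\int_0^\pi|U-f^\circ|\le\int|\check\eta(t)|\,\omega_\Lambda(|t|/D)\,dt\le\omega_\Lambda(1/D)\int(1+|t|)|\check\eta(t)|\,dt.$$

For (ii), take a smooth function $\zeta:\mathbb R\to[0,1]$, supported in $\varphi(J)$ and equal to 1 near $\varphi(I)$. The function $\zeta f^\circ$ has $s$-Hölder norm at most $C$. Taylor's formula and the vanishing moments give $|\check\eta_D\star(\zeta f^\circ)-\zeta f^\circ|\le CD^{-s}$.

The measure $(1-\zeta)\Lambda^\circ$ has mass at most $2M$ per period and is supported at a positive distance from $\varphi(I)$. By the rapid decay of $\check\eta$, it contributes at most $CD^{-s}$ on $\varphi(I)$. Since $x^2\sqrt{x(1-x)}$ is bounded below on $I$, (ii) follows. □

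## Appendix B: Proof of Proposition 2.1

Let $\mathcal T_k$ be the coalescent tree of $[k]$. A *clade* is a set that is a block at some time. Let $b(A)$ be the time during which $A$ is a block, so that $b([k])=\infty$, and let $\ell(A)=\sum_{B\subsetneq A}b(B)$. Given the tree, $Y_A$ and $Z_A$ are independent Poisson variables with means $b(A)$ and $\ell(A)$.

If $Y$ is Poisson with mean $y$, then

$$\chi(y):=\mathbb Eg(Y)=e^{-y}p\big(y/(12\theta)\big)^4.$$

We set $\chi(\infty)=0$.

**Lemma B.1.** *We have $|g|\le7^{4\theta}$ and $0\le\chi\le1$. Moreover, with a universal constant $C$,*

$$\chi(y)\le C(1+\theta y)^{-3},\qquad1-\chi(y)\le2\theta y.$$

*Proof.* The polynomial $p$ has degree $\theta-1$, and $p(\sin^2\varphi)=\big(\frac{\sin\theta\varphi}{\theta\sin\varphi}\big)^2$. Its roots lie in $[0,1]$, and its leading coefficient has modulus $4^{\theta-1}/\theta^2$. Put $z=y/(12\theta)$.

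If $z\le1$, then $0\le p(z)\le\min(1,12/(\theta y))$. Also $1-p(z)\le2\theta^2z$, by Markov's inequality for derivatives of polynomials. Hence $1-\chi(y)\le y+8\theta^2z\le2\theta y$.

If $z\ge1$, then $p(z)^4\le\theta^{-8}(4z)^{4\theta}\le\theta^{-8}e^{6\theta z}$, so $\chi(y)\le\theta^{-8}e^{-y/2}$. These two cases give all the bounds on $\chi$.

On the complex unit circle, $|T_\theta(1-2z)|\le7^\theta$, so $|p|\le7^\theta$ there. The coefficients of $p^4$ are therefore bounded by $7^{4\theta}$. Since $q!\le(12\theta)^q$ for $q\le4\theta$, the same bound holds for $g$. □

The next lemma is the key estimate. It says that a clade with small total length is unlikely to contain many individuals. In $\mathcal T_k$, let $A_{12}$ be the smallest clade containing 1 and 2, and put

$$R_k(y)=\max\{|A|-1:\ A\text{ is a clade},\ 1\in A,\ \ell(A)\le y\}.$$

**Lemma B.2.** *Let $2\le k\le m$ and $\rho\ge\Phi_m$. For every $y>0$,*

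$$\mathbb P(b(\{1\})\le y)\le\rho y,\qquad\mathbb ER_k(y)=(k-1)\,\mathbb P(\ell(A_{12})\le y)\le8\rho y.$$

*Proof.* The first bound holds because the block of 1 merges at rate at most $\rho$. The equality follows from exchangeability, since $\ell$ increases along nested clades.

Let $N_t$ be the number of blocks at time $t$, let $\sigma$ be the time at which 1 and 2 merge, and put $V_t=\mathbb 1_{\{\sigma>t\}}/(N_t-1)$. A $j$-merger among $N$ blocks keeps two given blocks apart with probability

$$1-\frac{j(j-1)}{N(N-1)}=\frac{(N-j)(N+j-1)}{N(N-1)},$$

and it replaces $N-1$ by $N-j$. It therefore multiplies $V$ by at most $1+(j-1)/N$ on average. Since $\sum_jr_{N,j}(j-1)/N\le\rho$,

$$\mathbb EV_t\le e^{\rho t}/(k-1). \tag{4}$$

We now split according to the position of $\sigma$ relative to $t_1=1/\rho$.

*Late mergers.* If $\sigma>t_1$ and $\ell(A_{12})\le y$, then $A_{12}$ is a union of at most $y/t_1=\rho y$ blocks of time $t_1$, because each such block contributes length at least $t_1$. The clades containing 1 are nested, so at most $\rho y$ blocks share a clade of this size with the block of 1. The blocks of time $t_1$ evolve exchangeably. Hence

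$$\mathbb P(\sigma>t_1,\ \ell(A_{12})\le y)\le\rho y\,\mathbb EV_{t_1}\le\frac{e\rho y}{k-1}.$$

*Early mergers.* If the merger at time $\sigma$ involves $j$ blocks, then $\ell(A_{12})\ge j\sigma$. Among $N$ blocks, the mergers that join two given blocks and involve at most $z$ blocks occur at rate

$$\pi_N(z)=\int\mathbb P\big(2+\mathrm{Bin}(N-2,x)\le z\big)\Lambda(dx).$$

This rate is non-increasing in $N$, and

$$\int_0^\infty\pi_N(y/t)\,dt\le y\int\mathbb E\Big[\frac1{1+\mathrm{Bin}(N-2,x)}\Big]\Lambda(dx)=\frac{y\Phi_N}{N-1}.$$

Let $N_*$ be the number of blocks just before time $\sigma\wedge t_1$. Since $N_t\ge N_*$ before that time,

$$\mathbb P(\sigma\le t_1,\ \ell(A_{12})\le y)\le\mathbb E\int_0^{\sigma\wedge t_1}\pi_{N_t}(y/t)\,dt\le\rho y\,\mathbb E\frac1{N_*-1}.$$

The time $\sigma$ has constant intensity $\Phi_2\le\rho$. So, by (4),

$$\mathbb E\frac1{N_*-1}=\mathbb EV_{t_1}+\Phi_2\int_0^{t_1}\mathbb EV_t\,dt\le\frac{2e-1}{k-1}.$$

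Adding the two cases gives the result, as $3e-1<8$. □

**Lemma B.3.** *Let $e_i$ be the $i$-th coordinate vector. If $C_1$ is large enough, the $i$-th column of $\Gamma$ satisfies $\|\Gamma_{\cdot,i}-ie_i\|_1\le i/2$.*

*Proof.* Put $W(A)=\chi(\ell(A))(1-\chi(b(A)))$, and

$$\Psi(\mathcal T_k)=\sum_{A\text{ clade},\,|A|\ge2}|A|\,W(A)\,e_{|A|}.$$

Then $\mathbb EF(S)=\mathbb E\Psi(\mathcal T_m)$. By Lemma B.1, there is a universal $C$ such that $w(y)=C\theta(1+\theta y)^{-3}$ satisfies

$$\chi(b)\le\int_b^\infty w,\qquad\chi(\ell)(1-\chi(b))\le\int_\ell^{\ell+b}w\qquad\text{for all }\ell,b. \tag{5}$$

Let $\varepsilon=\rho\int_0^\infty yw(y)\,dy=C\rho/(2\theta)$. For nested clades, the intervals $[\ell(A),\ell(A)+b(A))$ are disjoint. Lemma B.2 therefore gives, in each $\mathcal T_k$,

$$\mathbb E\chi(b(\{1\}))\le\varepsilon,\qquad\mathbb E\sum_{A\ni1}(|A|-1)W(A)\le\int_0^\infty w(y)\,\mathbb ER_k(y)\,dy\le8\varepsilon. \tag{6}$$

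*Step 1: duplicating an individual.* Let $k=m-i+1$. The matrix $S^{(i)}$ is generated by $\mathcal T_k$, with leaf 1 counted $i$ times. Thus $\mathbb EF(S^{(i)})-\mathbb E\Psi(\mathcal T_k)$ is the expectation of

$$i\big(1-\chi(b(\{1\}))\big)e_i+\sum_{A\ni1,\,|A|\ge2}W(A)\big[(|A|+i-1)e_{|A|+i-1}-|A|e_{|A|}\big].$$

In this sum, $2|A|+i-1\le3i(|A|-1)$. By (6),

$$\|\mathbb EF(S^{(i)})-\mathbb E\Psi(\mathcal T_k)-ie_i\|_1\le25i\varepsilon. \tag{7}$$

*Step 2: removing an individual.* We show that, for $2\le k\le m$,

$$\|\mathbb E\Psi(\mathcal T_k)-\mathbb E\Psi(\mathcal T_{k-1})\|_1\le66\varepsilon. \tag{8}$$

Use primes for quantities in $\mathcal T_{k-1}$. For non-empty $B\subset[k-1]$ we have $b'(B)=b(B)+b(B\cup\{k\})$. If $B$ is a clade of $\mathcal T_k$, then $\ell'(B)=\ell(B)$. Indeed, for $\emptyset\ne B'\subsetneq B$, the set $B'\cup\{k\}$ meets $B$ without being nested with it, so it is not a clade.

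Let $\mathcal B$ be the chain of sets $B\subset[k-1]$ such that $|B|\ge2$ and $B\cup\{k\}$ is a clade of $\mathcal T_k$. All the terms of $\Psi(\mathcal T_k)-\Psi(\mathcal T_{k-1})$ cancel, except those indexed by clades containing $k$ or by members of $\mathcal B$. By (6) and exchangeability, the former contribute at most $16\varepsilon$ in expectation.

For $B\in\mathcal B$, (5) bounds both $W(B)$ and $W'(B)$ by $\int_{\ell'(B)}^{\ell'(B)+b'(B)}w$. The members of $\mathcal B$ therefore contribute at most $2\int wR'$, where

$$R'(y)=\max\{|B|:\ B\in\mathcal B,\ \ell'(B)\le y\},\qquad\max\emptyset=0.$$

To obtain (8), it suffices to prove $\mathbb ER'(y)\le25\rho y$. Let $B$ attain the maximum, and let $t$ be the time at which $B\cup\{k\}$ is formed.

If $t\le y$, then $\ell(B\cup\{k\})\le\ell'(B)+2y\le3y$. By Lemma B.2, this case contributes at most $24\rho y$.

If $t>y$, then $B$ and $\{k\}$ are both blocks of $\mathcal T_k$ at time $y$, because $B$ is formed in $\mathcal T_{k-1}$ before time $\ell'(B)\le y$. Condition on the partition at time $y$, and suppose it has $N$ blocks, of which $N_1$ are singletons. At most one other block forms a clade with $\{k\}$, so by symmetry each does so with probability at most $1/(N-1)$. By exchangeability of the individuals, this case contributes at most

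$$\mathbb E\Big[\frac{N_1}k\cdot\frac{k-N_1}{N-1}\,;\,0<N_1<k\Big]\le\mathbb E\frac{k-N_1}k=\mathbb P(b(\{1\})\le y)\le\rho y.$$

Here we used that $N-1\ge N_1$ when $N_1<k$. This proves (8).

Combining (7) with $i-1$ applications of (8) gives $\|\Gamma_{\cdot,i}-ie_i\|_1\le91i\varepsilon$. We fix $C_1$ so that $91\varepsilon\le1/2$. □

*Proof of Proposition 2.1.* Decompose the law of $S$ according to its most recent event. With rate $r_{m,i}$ this event is an $i$-merger, and the matrix is then distributed as $S^{(i)}$ up to the order of rows and columns. With rate $m$ it is a mutation, and the matrix is distributed as $S^+$ in the same sense. Since $F$ does not depend on these orders,

$$\Big(m+\sum_ir_{m,i}\Big)\mathbb EF(S)=\sum_ir_{m,i}\mathbb EF(S^{(i)})+m\,\mathbb EF(S^+).$$

This is the identity $\Gamma r_m=\gamma$. Lemma B.3 gives $\|\Gamma z\|_1\ge\frac12\|z\|_*$.

The vector $r_m$ is feasible for the linear program, because $\|r_m\|_*=m\Phi_m$. Let $\Delta$ be the supremum of $\|(\hat\Gamma-\Gamma)z-(\hat\gamma-\gamma)\|_1$ over all feasible $z$. Then

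$$\tfrac12\|\hat r_m-r_m\|_*\le\|\Gamma\hat r_m-\gamma\|_1\le\|\hat\Gamma r_m-\hat\gamma\|_1+\Delta\le2\Delta.$$

Distinct carrier sets of equal size are disjoint. Hence $|F_j|\le2G^2m$, with $G=7^{4\theta}$, for each of the matrices $S$, $S^{(i)}$ and $S^+$. The mean absolute error is thus at most $4G^2m/\sqrt n$ for each entry of $\hat\Gamma$, and at most $4G^2m^2/\sqrt n$ for each entry of $\hat\gamma$.

Feasible vectors have entries at most $m\rho$, so $\mathbb E\Delta\le8G^2\rho m^4/\sqrt n$. Finally, $32G^2\rho\le e^{C_0\rho}$ for a universal $C_0$. □

## Appendix C: Proof of Theorem 2.2

*Upper bound.* Consider the concave function

$$\bar\Phi(z)=\int\min(z,1/x)\,\Lambda(dx)=\int_0^z\Lambda[0,1/v)\,dv.$$

We have $\Phi_k\le\bar\Phi(k-1)$. For $\Lambda\in\mathcal C_\alpha$,

$$\bar\Phi(z)\le M(1+\log z)\quad(\alpha=1,\ z\ge1),\qquad\bar\Phi(z)\le\frac{Mz^{\alpha-1}}{\alpha-1}\quad(\alpha>1,\ z\ge0). \tag{9}$$

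If $c$ is small, then throughout the stated range we have $m\le n$, $\Phi_m\le\rho$ and $m^5n^{-1/4}\le Cm^{-s}$, with $\rho$ as in (3). Also $D\ge\frac18\min(m,\sqrt{m\log n})$. Theorem 2.1(ii) gives the upper bound.

*Lower bound.* Let $2\le m\le n$. In this part of the proof, put

$$D=\min\Big(m,\Big\lceil\sqrt{2m\log(4nm^4)}\Big\rceil\Big)\le C\min\big(m,\sqrt{m\log n}\big).$$

Write $I=[x_0-l,x_0+l]$ and $q=\lceil s\rceil+1$. Let $\xi$ vanish outside $I$, and set

$$\xi(x_0+l\cos\varphi)=\epsilon D^{-s}\sin^{2q-1}(\varphi)\cos((D+2q)\varphi),\qquad0\le\varphi\le\pi.$$

Each differentiation in $x$ lowers the power of $\sin\varphi$ by at most 2 and costs a factor at most $CD$. So for $i\le\lceil s\rceil$, the derivative $\xi^{(i)}$ vanishes at the ends of $I$ and is bounded by $C\epsilon D^{i-s}$. By interpolation, the $s$-Hölder norm of $\xi$ is at most $M/2$ for a small fixed $\epsilon$. Hence

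$$\Lambda_0(dx)=\tfrac M2\,dx\qquad\text{and}\qquad\Lambda_1(dx)=\big(\tfrac M2+\xi(x)\big)dx$$

both belong to $\mathcal C_1\subset\mathcal C_\alpha$. Bounding $|\cos|$ below by $\cos^2$ shows that the corresponding densities $\nu_0,\nu_1$ satisfy

$$\int_I|\nu_1-\nu_0|\ge\int|\xi|\ge\frac{\epsilon l}{2D^s}\int_0^\pi\sin^{2q}\varphi\,d\varphi. \tag{10}$$

The function $\xi$ is orthogonal to every polynomial $P$ of degree less than $D$, because $P(x_0+l\cos\varphi)\sin^{2q}\varphi$ has trigonometric degree less than $D+2q$. If $D=m$, the two coalescents on $[m]$ therefore have the same law.

Suppose that $D<m$. By (2), for each $k\le m$ there is a choice of signs in $P=\sum_j\pm B_j^{k-2}$ such that

$$\sum_j|r_{k,j}(\Lambda_1)-r_{k,j}(\Lambda_0)|\le m^2\int P\xi.$$

For complex $\varphi$ with imaginary part $y$, the point $x=\sin^2(\varphi/2)$ satisfies $|x|+|1-x|=\cosh y$. Hence $|P(x)|\le e^{my^2/2}$. Shifting the contour to $|y|=d/m$ shows that the coefficient of $T_d(1-2x)$ in $P$ has modulus at most $2e^{-d^2/(2m)}$. Only the degrees $D\le d\le m$ contribute to $\int P\xi$, and $\int|\xi|\le M/2$. The total difference between the rates is therefore at most $Mm^3e^{-D^2/(2m)}$.

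Couple the two coalescents so that they separate at no more than this rate. Under $\Lambda_0$, the expected time to the most recent common ancestor is at most $2m/M$, since there are fewer than $m$ jumps and each has rate at least $M/2$. The laws of the $n$ genealogies thus have total variation distance at most

$$2nm^4e^{-D^2/(2m)}\le\tfrac12.$$

The conditional law of the mutations given the genealogies does not depend on Λ. By Le Cam's two-point inequality, every estimator has $L_1(I)$ risk at least $\frac14\int_I|\nu_1-\nu_0|$ under one of the two measures. Now (10) completes the proof. □

## Appendix D: Proof of Theorem 2.3

We first control the probabilities $u_k$, and then the bias of the counts $Q(j)$.

**Lemma D.1.** *We have $u_m\ge1/(1+\Phi_m)$ and, for $k\ge1$,*

$$0\le u_k-u_{k+1}\le\frac1k,\qquad\frac1{u_{k+1}}-\frac1{u_k}\le\frac{\log(1/u_{k+1})}{k\,u_{k+1}}.$$

*If $\Lambda\in\mathcal C_\alpha$ with $1<\alpha<2$, then $1/u_m\le C+C(m\log m/\Phi_m)^{\alpha-1}$.*

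*Proof.* In the coalescent on all the integers, let $E$ be the time of the most recent mutation on the ancestral line of 1. Say that $v\ge2$ *obstructs* if it merges with 1 before time $E$ and its line has a mutation before time $E$. Individual 1 lies in a pure set of the sample $[k]$ exactly when none of $2,\dots,k$ obstructs.

By de Finetti's theorem, $u_k=\mathbb E(1-\Xi)^{k-1}$ for a random variable $\Xi\in[0,1]$. This gives the first displayed bound. It also shows that $(u_k)$ is log-convex with $u_1=1$. Hence $\log(u_k/u_{k+1})\le k^{-1}\log(1/u_{k+1})$, which gives the second.

There is no obstruction in $[m]$ if $E$ precedes the first merger of 1. This event has probability at least $1/(1+\Phi_m)$.

For the last claim, let $\bar L$ be the expected total length of $\mathcal T_m$. A $j$-merger among $N$ blocks lowers $\sum_{i=2}^N2/\Phi_i$ by at least $j/\Phi_N$. This quantity therefore has drift at most $-N$ while $N\ge2$. Using the concavity of $(\Phi_i)$, we get

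$$\bar L\le\sum_{i=2}^m\frac2{\Phi_i}\le\frac{2m(1+\log m)}{\Phi_m}.$$

If $z$ other blocks contain a mutation, the block of 1 merges with at least one of them at rate at most $\bar\Phi(z)$. By Jensen's inequality, this happens before time $t$ with probability at most $t\bar\Phi(\bar L)$. The event is independent of $E$, so

$$u_m\ge(1-e^{-t})(1-t\bar\Phi(\bar L)).$$

Take $t=1/(2+2\bar\Phi(\bar L))$ and apply (9). □

**Proposition D.1.** *Fix $0<a<1/2$. Suppose that $\Lambda(\{0\})=0$, $\Lambda[0,1]\le M$ and $\rho:=1+\Phi_m\le m/\log^2m$. Let $(\psi_j)$ vanish outside $[am,(1-a)m]$ and satisfy $|\psi_{j+1}-\psi_j|\le1/m$. Then, for large $m$ and with constants depending only on $a$ and $M$,*

$$\Big|\sum_j\psi_j\Big(Q(j)-\frac{r_{m,j}u_{m-j+1}}j\Big)\Big|\le C\frac{\rho\log^3m}{m^2}.$$

*Proof.* Put $X=\sum_{A\text{ pure}}\psi_{|A|}$. Then $|X|\le1/a$ and $\mathbb EX=\sum_j\psi_jQ(j)$. Let $\delta=a/16$ and $t_0=4\log m/(am)$.

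We use the Poisson construction of Pitman [1999]. At each point $(t,x)$ of a Poisson process with intensity $dt\,\nu(dx)$, every individual tosses a coin with probability $x$ of heads. The blocks whose smallest element gets heads then merge.

Let $\tau$ be the time of the first point with $x>\delta$. Such points arrive at rate at most $M/\delta^2$. Let $m-\Delta_t$ be the number of blocks in the coalescent driven only by the points with $x\le\delta$. Note that $\mathbb E\Delta_t\le m\rho t$.

*Step 1: the event $\tau>t_0$.* For $H\sim\mathrm{Bin}(N,x)$ with $N\le m$ and $x\le\delta$, the inequality $e^u-1\le u+u^2e^u/2$ gives

$$\mathbb E\big[e^{t_0(H-1)_+}-1\big]\le t_0\mathbb E(H-1)_++Ct_0^2m^2x^2e^{2\delta mt_0}.$$

Here $e^{2\delta mt_0}=\sqrt m$. Integrating against $\nu$, we obtain

$$\log\mathbb Ee^{t_0\Delta_{t_0}}\le t_0^2m\rho+Ct_0^3m^{5/2}\le C.$$

Hence $\mathbb P(\Delta_{t_0}\ge am/2)\le Cm^{-2}$.

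If $\tau>t_0$ and $\Delta_{t_0}<am/2$, every clade $A$ of size at least $am$ has $\ell(A)\ge amt_0/2=2\log m$. There are at most $1/a$ minimal such clades, and $X\ne0$ requires $Z_A=0$ for one of them. It follows that $\mathbb E[|X|;\tau>t_0]\le Cm^{-2}$.

*Step 2: the event $\tau\le t_0$.* Condition on the first point with $x>\delta$ being $(t,x)$, where $t\le t_0$. Let $H\sim\mathrm{Bin}(m,x)$ be its number of heads, and put $\Delta=\Delta_t$. We claim that

$$\mathbb E[X\mid t,x]=\mathbb E[\psi_He^{-Ht}u_{m-H+1}]+O(\rho\log^2m/m). \tag{11}$$

We may restrict to the event $\{\Delta\le\delta m/4,\ H\ge\delta m/2\}$, whose complement has probability $O(\rho t_0)$. Condition further on the tree up to time $t$ and on the coins. Let $A$ be the block created at time $t$, and let $k$ be the number of blocks just afterwards. Only $\Delta$ individuals are not the smallest element of their block before the merger, so

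$$\big||A|-H\big|\le\Delta,\qquad|\ell(A)-Ht|\le\Delta t,\qquad0\le m-H+1-k\le\Delta. \tag{12}$$

After time $t$, the $k$ lineages form a fresh coalescent with mutations. In it, by Lemma B.2, two given lineages belong to a common pure set with probability at most

$$\mathbb Ee^{-\ell(A_{12})}\le8\rho/(k-1). \tag{13}$$

Clades strictly inside $A$ have size at most $\Delta+1<am$, so they do not contribute to $X$. A contributing pure set disjoint from $A$ yields a pure set of at least $am/2$ lineages in the fresh coalescent. Counting pairs and using (13), the expected number of these is $O(k\rho/m^2)=O(\rho/m)$.

It remains to treat the pure set containing $A$, if there is one. If $k-1<am/2$, then (12) shows that $H$ and $|A|$ both exceed $(1-a)m$. In that case both this contribution and $\psi_H$ vanish. So assume that $k-1\ge am/2$. A pure set containing $A$ exists exactly when three conditions hold:

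1. There is no mutation inside $A$. This has probability $e^{-\ell(A)}$.
2. The lineage $A$ belongs to a pure set of the fresh coalescent. This has probability $u_k$, independently of condition 1.
3. The other lineages of that set contain no mutation from before time $t$.

Let $L$ be the number of these other lineages, with $L=0$ if condition 2 fails. By (13), $\mathbb EL\le8\rho$. The expected number of mutations before time $t$ is at most $mt$. So, again by (13), the probability that condition 2 holds and condition 3 fails is at most $8\rho mt/(k-1)=O(\rho t_0)$.

The size of the pure set differs from $H$ by at most $L+2\Delta$. Its expected contribution to $X$ is therefore

$$\psi_He^{-\ell(A)}u_k+O\big(\rho t_0+(\rho+\Delta)/m\big).$$

By (12) and Lemma D.1, replacing $e^{-\ell(A)}u_k$ with $e^{-Ht}u_{m-H+1}$ costs $O(\Delta t_0)$. Since $\mathbb E[\Delta t_0]\le m\rho t_0^2$, this proves (11).

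*Step 3: integration.* On $\{t\le t_0,\ x>\delta\}$, the first point has law $(1+O(t_0))\,dt\,\nu(dx)$. Thus

$$\mathbb EX=\int_0^{t_0}dt\int_{x>\delta}\nu(dx)\,\mathbb E[\psi_He^{-Ht}u_{m-H+1}]+O(\rho\log^3m/m^2).$$

Extending the time integral to infinity costs $O(e^{-amt_0})=O(m^{-4})$. Adding the values $x\le\delta$ costs at most

$$\int_{x\le\delta}\mathbb P(H\ge am)\,\nu(dx)\le Mm^2\,\mathbb P\big(\mathrm{Bin}(m-2,\delta)\ge am-2\big),$$

which is exponentially small. The full integral equals $\sum_j\psi_jr_{m,j}u_{m-j+1}/j$. □

*Proof of Theorem 2.3.* Choose $a$ with $J\subset(a,1-a)$. By (9), for large $m$ we have $\rho=1+\Phi_m\le m/\log^2m$, uniformly over $\mathcal C_\alpha$. In particular, $u_m\ge1/m$. Also, $K_h(x-\cdot)$ is supported in $J$ for every $x\in I$. Put $r_j^*=jQ(j)/u_{m-j+1}$. There are three sources of error.

*Sampling error.* We have $j\,\mathbb E|\hat Q(j)-Q(j)|\le m/\sqrt n$, $\mathbb E|\hat u_k-u_k|\le1/\sqrt n$ and $\sum_jjQ(j)\le m$. Therefore

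$$\mathbb E\sum_j|\tilde r_j-r_j^*|\le2m^3/\sqrt n\le2m^{-1/2}.$$

This contributes at most $Ch^{-1}m^{-1/2}$.

*Bias of the rates.* By Lemma D.1, the sequence $K_h(x-j/m)\,j/(mu_{m-j+1})$ has increments bounded by $Ch^{-2}\log m/(mu_m)$. Applying Proposition D.1 to a multiple of this sequence gives

$$\Big|\sum_jK_h(x-j/m)(r^*_j-r_{m,j})\Big|\le Ch^{-2}\log^4m\cdot\frac\rho{mu_m}.$$

If $\Phi_m\le1$, then $\rho/(mu_m)\le4/m$. Otherwise, Lemma D.1 and (9) give

$$\frac\rho{mu_m}\le C(\Phi_m/m)^{2-\alpha}\log m\le Cm^{-(2-\alpha)^2}\log m.$$

*Smoothing error.* We have

$$\sum_jK_h(x-j/m)r_{m,j}=\int\mathbb EK_h\big(x-\mathrm{Bin}(m,y)/m\big)\,\nu(dy).$$

The values $y<a/2$ contribute an exponentially small amount, as in Step 3 above. The remaining values have $\nu$-mass at most $4M/a^2$. For them, the expectation differs from $K_h(x-y)$ by at most $Ch^{-2}m^{-1/2}$. Finally, Taylor's formula gives $\int K_h(x-y)\nu(dy)=\nu(x)+O(h^s)$.

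All these bounds are uniform in $x\in I$. Their sum is at most $C(h^s+h^{-2}m^{-\beta}\log^5m)$. Since $m^{-\beta}=h^{s+3}$ and $h\log^5m$ is bounded, the sum is at most $Ch^s$. □
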